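# Machine Learning Time Series Regressions with the Largest Possible Number of Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the oracle inequalities of Babii, Ghysels, and Striaukas (2022) for sparse-group LASSO regressions with heavy-tailed $\tau$-mixing data. For their estimator, the factor $p^2$ in the failure probability drops to $p$ when the sparsity is bounded or the precision matrix has summable rows. After covariates that are unstable across subsamples are screened out, the same inequalities hold under the same assumptions, and the number of moments no longer limits the number of covariates $p$. With bounded sparsity, $T$ observations, and mixing exponents $a$ and $b$, uniformly consistent estimation is possible if and only if $p=o(T^{a\wedge b})$. The minimax squared error is then $\log p/T+p^2/T^{2a}$. With growing sparsity $s$, the requirement $T\gtrsim s^2\log p$ cannot be removed by any estimator.

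## 1 Introduction

A nowcaster has a short history of the target and a long list of candidate predictors. Financial and textual series, taken with their high-frequency lags, quickly outnumber the observations, and many are persistent and heavy-tailed. It is therefore useful to know how many such series a regression can support.

Babii, Ghysels, and Striaukas (2022), henceforth BGS, give sufficient conditions for the sparse-group LASSO (sg-LASSO) of Simon et al. (2013). They assume finitely many moments and polynomial $\tau$-mixing, with exponent $a$ for the scores and $b$ for products of covariates. Their Theorem 3.1 bounds the squared prediction error by a multiple of $s\lambda^2$ plus the squared approximation error, where
$$
\lambda\sim\lambda_{\rm BGS}=\left(\frac{p}{\delta T^{\kappa-1}}\right)^{1/\kappa}\vee\sqrt{\frac{\log(8p/\delta)}{T}}.
$$
The bound fails with probability at most $\delta+O(p^2\{T^{1-\mu}s^\mu+e^{-cT/s^2}\})$. The exponents $\kappa<a+1$ and $\mu<b+1$ combine tails and persistence. Both can be close to two however fast the data mix.

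Related bounds based on the Fuk–Nagaev inequality cover panels (Babii et al., 2023) and factor-augmented regressions (Beyhum and Striaukas, 2026). Moments also restrict the dimension under functional dependence (Wu and Wu, 2016) and near-epoch dependence (Adamek, Smeekes, and Wilms, 2023). Babii et al. (2026) obtain sharper logarithmic factors, assuming sub-Gaussian errors and a sample restricted eigenvalue condition.

Robust estimators achieve logarithmic dependence on $p$ for linear processes and autoregressions; see Liu and Zhang (2021) and Wang and Tsay (2023). Oliveira (2016) and Lecué and Mendelson (2017) verify restricted eigenvalues for heavy-tailed designs, using independent observations and conditions on linear combinations of covariates. To our knowledge, the limits of estimation under the BGS assumptions have not been determined.

This paper makes three contributions. First, we show that the sg-LASSO does not need all $p^2$ sample covariances to be accurate. Second, we introduce a screened sg-LASSO that satisfies the BGS inequalities, including under misspecification, with $p$ limited by persistence and not by tails. Third, we prove lower bounds for all estimators. Two of them show that identification itself can fail, although the population covariance matrix is well conditioned.

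As an illustration, take bounded sparsity, five moments, and $a=b=10$.

| Result | Range of consistency |
|---|---|
| BGS, sg-LASSO | $p=o(T^{15/23})$ |
| Theorem 3.1, sg-LASSO | $p=o(T^{30/23})$ |
| Theorem 3.2, screened sg-LASSO | $p=o(T^{10})$ |
| Theorem 3.4, necessary for any estimator | $p=o(T^{10})$ |

Several ingredients are borrowed. Comparing subsample averages is the idea behind the median-of-means; see Lugosi and Mendelson (2019). Kock, Pedersen, and Sørensen (2024) use blocks to analyze penalty loadings in autoregressions. Our stopping rule follows Lepski (1990), and our concentration lemma combines $\tau$-coupling with the stopping argument of Hoffmann-Jørgensen (1974). Our test vectors are relatives of the dual certificates used in support recovery (Wainwright, 2009), but require no irrepresentable condition.

Section 2 describes the estimators. Section 3 states the upper and lower bounds, and Section 4 concludes. Proofs are in the Appendix.

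**Notation:** Put $[p]=\{1,\dots,p\}$. We write $|\cdot|_q$ for the $\ell_q$ norm, $\|\cdot\|_q$ for the $L_q$ norm, and $\|\cdot\|_T^2=|\cdot|_2^2/T$. The vector $\Delta_S$ equals $\Delta$ on $S$ and zero elsewhere. The constants $c,C>0$ may change between lines. Unless stated otherwise, they and the constants in $\lesssim$, $\sim$, and $O(\cdot)$ depend only on the constants in the assumptions and on the largest group size $G^*$. As in BGS, $G^*$ is treated as fixed.

## 2 High-dimensional regressions and screening

Consider the projection model
$$
y_t=m_t+u_t,\qquad \mathbb E[u_tx_t]=0,\qquad x_t\in\mathbf R^p,
$$
where $m_t$ is approximated by $x_t^\top\beta$ for a deterministic sparse $\beta$. Stack the sample into $\mathbf y,\mathbf m,\mathbf u,\mathbf X$, and let $A=\|\mathbf m-\mathbf X\beta\|_T$ be the approximation error.

Let $\mathcal G$ be a partition of $[p]$. In a mixed frequency regression, a group collects the aggregated lags of one series. For $\alpha\in[0,1]$, the sg-LASSO $\hat\beta$ solves
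$$
\min_{\theta\in\mathbf R^p}\|\mathbf y-\mathbf X\theta\|_T^2+2\lambda\Omega(\theta),\qquad
\Omega(\theta)=\alpha|\theta|_1+(1-\alpha)\sum_{G\in\mathcal G}|\theta_G|_2. \tag{1}
$$

Heavy tails distort a sample average through short bursts, which can be detected by comparing subsamples. For $K\le T$, the *$K$-windows* are the sets
$$\{t:\lfloor (k-1)T/K\rfloor<t\le\lfloor kT/K\rfloor\},\qquad k\in[K].$$
Let $\mathrm{osc}_K(\xi_t)$ be the largest minus the smallest of the $K$ window averages of a series $(\xi_t)$.

Fix constants $M,\eta>0$ and integers $K\le H\le T$ with $K$ dividing $H$. Let $\mathcal R$ be the set of $j\in[p]$ such that the average of $x_{t,j}^2$ over every $H$-window is at most $M$. Put $\lambda_n=2^n\lambda$, and let $n_0\ge0$ be the least integer with $\lambda_{n_0}>\sqrt{G^*}|\mathbf X^\top\mathbf y/T|_\infty$. Set $\tilde\beta_n=0$ for $n\ge n_0$. For $n=n_0-1,\dots,0$:

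1. Retain the covariates in $\mathcal R_n=\{j\in\mathcal R:\ \mathrm{osc}_K(x_{t,j}(y_t-x_t^\top\tilde\beta_{n+1}))\le\eta K\lambda_n\}$.
2. Let $\tilde\beta_n$ solve (1) with penalty $\lambda_n$ over vectors supported on $\mathcal R_n$.
3. If $\|\mathbf X(\tilde\beta_n-\tilde\beta_{n+1})\|_T>\sqrt K\lambda_n$ or $\Omega(\tilde\beta_n-\tilde\beta_{n+1})>K\lambda_n$, stop and return $\tilde\beta_{n+1}$.

If the procedure never stops, it returns $\tilde\beta_0$. We call the output $\tilde\beta$ the *screened sg-LASSO*. It requires at most $n_0$ ordinary sg-LASSO fits.

## 3 Oracle inequalities and their limits

### 3.1 Dependence and design

For a $\sigma$-algebra $\mathcal M$ and a random vector $\xi$, let
$$\tau(\mathcal M,\xi)=\Big\|\sup_f|\mathbb E(f(\xi)|\mathcal M)-\mathbb Ef(\xi)|\Big\|_1,$$
where $f$ ranges over functions that are 1-Lipschitz for the $\ell_1$ norm. A process with natural filtration $(\mathcal M_t)$ has $\tau$-mixing coefficients
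$$
\tau_k=\sup_{j\ge1}\frac1j\sup_{t+k\le t_1<\dots<t_j}\tau(\mathcal M_t,(\xi_{t_1},\dots,\xi_{t_j})).
$$
The next two assumptions are those of BGS.

**Assumption 3.1 (Data).** Each process $(u_tx_{t,j})$ and $(x_{t,i}x_{t,j})$ is stationary, and:

(i) $\|u_t\|_q$ and $\max_j\|x_{t,j}\|_r$ are $O(1)$, with $r>4$ and $q>2r/(r-2)$.

(ii) The $\tau$-mixing coefficients of these processes are at most $Ck^{-a}$ and $Ck^{-b}$, respectively. Here $a>(\varsigma-1)/(\varsigma-2)$ with $\varsigma=qr/(q+r)$, and $b>(r-2)/(r-4)$.

The dependence-tails exponents are
$$
\kappa=\frac{(a+1)\varsigma-1}{a+\varsigma-1}\in(2,a+1),\qquad \mu=\frac{(b+1)r-2}{r+2(b-1)}\in(2,b+1).
$$
Let $S_0$ be the support of $\beta$, let $\mathcal G_0$ be the collection of groups meeting $S_0$, and let $J$ be their union. Put
$$\Omega_0(\Delta)=\alpha|\Delta_{S_0}|_1+(1-\alpha)\sum_{G\in\mathcal G_0}|\Delta_G|_2,\qquad \Omega_1=\Omega-\Omega_0,\qquad \Sigma=\mathbb E[x_tx_t^\top].$$

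**Assumption 3.2 (Restricted eigenvalue).** There are constants $\gamma>0$ and $c_0>1$ such that $\Delta^\top\Sigma\Delta\ge\gamma|\Delta_J|_2^2$ whenever $\Omega_1(\Delta)\le c_0\Omega_0(\Delta)$.

Throughout, $s\ge1$ is any upper bound on the effective sparsity $(\alpha\sqrt{|S_0|}+(1-\alpha)\sqrt{|\mathcal G_0|})^2$. Our probability bounds involve a pair $(N,\nu)$, which may be taken from any applicable row below.

| Case | Additional condition | $N$ | $\nu$ |
|---|---|---|---|
| (a) | none | $p$ | $s$ |
| (b) | none | $C^s$ | $s$ |
| (c) | $\Sigma\succeq\gamma I$ | $\sqrt s$ | $s^2$ |
| (d) | $\Sigma\succeq\gamma I$, and the rows of $\Sigma^{-1}$ indexed by $J$ have $\ell_1$ norm $O(1)$ | $1$ | $s$ |

### 3.2 Estimation and prediction bounds

We say that an estimator $\check\beta$ satisfies the oracle inequalities if
$$
\|\mathbf X(\check\beta-\beta)\|_T^2\lesssim s\lambda^2+A^2
\qquad\text{and}\qquad
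\Omega(\check\beta-\beta)\lesssim s\lambda+A^2/\lambda. \tag{2}
$$
These are the conclusions of BGS, whose extra term $\sqrt sA$ is at most $s\lambda+A^2/\lambda$. In the next three theorems, $\delta\in(0,1)$ and $C$ is sufficiently large.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $\lambda\ge C\lambda_{\rm BGS}$. Then the sg-LASSO satisfies (2) with probability at least*
$$
1-\delta-O\big(pN\{T^{1-\mu}\nu^\mu+e^{-cT/\nu^2}\}\big).
$$

Case (a) is the BGS theorem. Case (b) replaces $p^2$ by $p$ for bounded $s$ with no further assumption, and case (d) does so for every $s$.

For the screened estimator, define $\rho\in(0,1/4)$ by $c_0=(1+4\rho)/(1-4\rho)$. Fix a constant $M\ge1+\max_j\Sigma_{jj}$, and put
$$
d=\left\lceil\frac{2a}{\kappa-2}\vee\frac{2b}{\mu-2}\right\rceil,\qquad \eta=\frac{\rho}{88d\sqrt{G^*}}.
$$
Our main result is the following.

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold. Let $K\ge Cs$, $H\ge C\nu$, and*
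$$
\lambda\ge C\left\{\frac p\delta\left(\frac KT\right)^a\vee\left(\frac{s}{\delta T^{\kappa-1}}\right)^{1/\kappa}\vee\sqrt{\frac{\log(8p/\delta)}T}\right\}. \tag{3}
$$
*Then the screened sg-LASSO satisfies (2) with probability at least*
$$
1-\delta-O\Big(pN\{\nu(H/T)^b+e^{-cT/\nu^2}\}+N'\nu\,T^{1-\mu}H^\mu\Big), \tag{4}
$$
*where $N'=1$ in case (a) and $N'=N$ otherwise.*

The terms that contain $\kappa$ or $\mu$ no longer contain $p$.

**Remark 3.1.** Take $K=H\sim s\le p$. Already in case (a), the polynomial part of (4) is of the order of that of BGS multiplied by $(s/T)^{b+1-\mu}+s/p^2$. Writing $\lambda_*=(p/\delta T^{\kappa-1})^{1/\kappa}$, we also have
$$
(p/\delta)(s/T)^a=\lambda_*\,(s\lambda_*)^{\kappa-1}(s/T)^{a+1-\kappa}.
$$
Thus the first term of (3) gains a power of $s/T$ on $\lambda_*$ whenever the BGS estimation bound is $O(1)$.

Under exact sparsity, a bounded number of windows suffices in Step 1, and the dependence on $s$ improves.

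**Theorem 3.3.** *Let Assumption 3.1 hold, with $m_t=x_t^\top\beta$ and $\Sigma\succeq\gamma I$. Run the procedure without Step 3, with $K=2d$, $H\ge Cs$, and*
$$
\lambda\ge C\left\{\frac{p}{\delta\sqrt s\,T^a}\vee\left(\frac{s}{\delta T^{\kappa-1}}\right)^{1/\kappa}\vee\sqrt{\frac{\log(8p/\delta)}T}\right\}.
$$
*Then $\|\mathbf X(\tilde\beta-\beta)\|_T^2+|\tilde\beta-\beta|_2^2\lesssim s\lambda^2$, with the probability given by case (a) of (4).*

### 3.3 Lower bounds

For an integer $s\ge1$, let $\mathcal P(s)$ be the class of processes with $m_t=x_t^\top\beta$, $|S_0|\le s$, and $\Sigma\succeq I/2$ that satisfy Assumption 3.1 with fixed constants. We take the moment bounds large enough to admit standard normal variables.

**Theorem 3.4.** *There is $c>0$ such that the following hold for every estimator $\check\beta$ and every $R>0$.*

*(i) If $p\ge2$ and $\delta\in(0,1)$, then*
$$\sup_{\mathcal P(1)}\Pr\left(|\check\beta-\beta|_2\ge c\Big(1\wedge\frac{p}{\delta T^a}\Big)\right)\ge\frac\delta4.$$

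*(ii) If $s\le T$ and $p\ge2s$, then*
$$\sup_{\mathcal P(s)}\Pr(|\check\beta-\beta|_2\ge R)\ge c\big(1\wedge p(s/T)^b\big).$$

*(iii) If $p\ge s^5\vee c^{-1}$ and $T\le cs^2\log p$, then*
$$\sup_{\mathcal P(s)}\Pr(|\check\beta-\beta|_2\ge R)\ge1/20.$$

By (ii), any finite error bound at high confidence requires $T\gtrsim sp^{1/b}$. The designs used there satisfy case (d), so the term $ps(s/T)^b$ in (4) is optimal up to a factor $s$.

In (iii), $\Sigma=I$ and every product process is i.i.d. The construction exploits the fact that Assumption 3.1 restricts these processes one at a time. It says nothing about designs with independent rows.

Let $\mathcal V$ be the infimum of the numbers $V$ for which some estimator satisfies $\sup_{\mathcal P(s)}\Pr(|\check\beta-\beta|_2^2>V)\le\delta$, with $\inf\emptyset=\infty$.

**Corollary 3.1.** *Fix a sufficiently small $\delta$, let $T$ be large, and allow constants to depend on $\delta$.*

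*(i) Let $s$ be fixed, and allow constants to depend on it. If $2s\le p\le cT^{a\wedge b}$, then*
$$\mathcal V\sim\frac{\log p}T+\frac{p^2}{T^{2a}}.$$
*A uniformly consistent estimator exists if and only if $p=o(T^{a\wedge b})$.*

*(ii) Let $\kappa,\mu\ge3$ and $T\le p\le T^{a}\wedge T^{(b-1)/4}$. If $s^2\log p\le cT$, then*
$$\mathcal V\sim\frac{s\log p}T+\frac{p^2}{T^{2a}}.$$
*If instead $s^2\log p\ge CT$ and $p\ge T^{5/2}$, then $\mathcal V=\infty$.*

**Remark 3.2.** No choice of $\lambda$ gives the unscreened estimator this range, as a spiky design in the style of Lecué and Mendelson (2017) shows. Let $u_t$ and all $x_{t,j}$ be independent fair signs, and let $y_t=x_{t,1}+u_t$. Multiply each $x_{t,j}$ with $j\ge2$ by $6T$, independently with probability $(6T)^{-r}$. Assumption 3.1 then holds for all $a$ and $b$.

If $p=\lceil T^{r+1}\rceil$, then with probability tending to one each date has a column whose only spike is at that date. These columns form a square matrix $B$ with $|B\theta|_1\ge5T|\theta|_1$. Hence $\mathbf y$ is fitted exactly by a vector of $\ell_1$ norm at most $2/5$. It follows that $|\hat\beta_1|\le\Omega(\hat\beta)\le2/5$ for every $\lambda>0$, while $\beta_1=1$. Theorem 3.2 gives the screened estimator an error of order $\sqrt{\log p/T}$.

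## 4 Conclusion

Under the BGS assumptions, the limit that heavy tails place on the number of covariates belongs to the estimator, and screening removes it. The limits imposed by persistence, and the condition $T\gtrsim s^2\log p$, belong to the model.

The bounds match for bounded sparsity, and for growing sparsity in the range of Corollary 3.1(ii). We have not determined the optimal power of $s$ in (4), or in (3) under misspecification. The tuning is theoretical, since it uses an upper bound on the sparsity and the constants in the assumptions.

# Appendix

## A.1 Concentration for stable subsamples

In this section, $(\xi_t)$ is real, centered, and stationary, with $\|\xi_0\|_\varsigma\lesssim1$ and $\tau_k\lesssim k^{-a}$. The results apply to $u_tx_{t,j}$. With $(r/2,b,\mu)$ in place of $(\varsigma,a,\kappa)$, they also apply to $x_{t,i}x_{t,j}-\Sigma_{ij}$. We use three known facts.

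*Fuk–Nagaev inequality.* For deterministic $B\subset[T]$ and $y>0$,
$$
\Pr\Big(\Big|\frac1T\sum_{t\in B}\xi_t\Big|>y\Big)\lesssim F(y):=T^{1-\kappa}y^{-\kappa}+e^{-cTy^2}. \tag{A.1}
$$
This is Theorem 3.1 of Babii, Ghysels, and Striaukas (2021), which does not require stationarity, applied to $\xi_t1\{t\in B\}$. Their Lemma A.1.2 bounds the sum of absolute covariances by $O(T)$.

*Coupling* (Dedecker and Prieur, 2004, Lemma 5). Let $V$ be real and integrable, and let $U$ be uniform and independent of $(\mathcal M,V)$. There is a copy $V^*$ of $V$, measurable with respect to $(\mathcal M,V,U)$ and independent of $\mathcal M$, with $\mathbb E|V-V^*|=\tau(\mathcal M,V)$.

*Etemadi's (1985) inequality.* Partial sums $S_k$ of independent variables satisfy
$$\Pr(\max_k|S_k|\ge3y)\le3\max_k\Pr(|S_k|\ge y).$$

The next lemma shows that $\kappa$ disappears on the event that the window averages agree.

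**Lemma A.1.** *Split $[T]$ into $K\ge2d$ consecutive nonempty windows whose lengths differ by at most one. Let $\bar\xi=T^{-1}\sum_t\xi_t$. For $\vartheta\ge T^{-1/2}$,*
$$
\mathbb E\big[(|\bar\xi|-22d\vartheta)_+\,1\{\mathrm{osc}_K(\xi_t)\le K\vartheta\}\big]\lesssim (K/T)^a+\vartheta e^{-cT\vartheta^2}.
$$

*Proof.* The windows $I_k$ have lengths in $[T/(2K),2T/K]$. Put $V_k=T^{-1}\sum_{t\in I_k}\xi_t$ and $\omega=(K/T)^a$. For $k\ge3$, couple $V_k$ with a copy $V_k^*$ independent of the past up to the end of $I_{k-2}$, using a new uniform variable each time. Put $V_k^*=V_k$ for $k\le2$. The odd-indexed $V_k^*$ are independent, and so are the even-indexed ones. Moreover, $e=\sum_k|V_k-V_k^*|$ satisfies $\mathbb Ee\lesssim\omega$.

Fix $y\ge\vartheta$. By (A.1) and Markov's inequality for $e$, the sum of the $V_k^*$ over any fixed set of indices has modulus at least $y/3$ with probability $O(F(y)+\omega/y)$.

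Add the odd-indexed $V_k^*$ in order, resetting the running sum to zero whenever it leaves $[-y,y]$. By Etemadi's inequality and independence, the probability of a first reset, or of a further one given the history up to the last reset, is at most
$$\pi(y)=1\wedge C(F(y)+\omega/y).$$
Hence $d$ or more resets occur with probability at most $\pi(y)^d$. The same holds for the even indices.

Suppose that each parity has fewer than $d$ resets and that $\mathrm{osc}_K(\xi_t)\le K\vartheta$. Since $K\ge2d$, some index $k$ is not a reset, so $|V_k^*|\le2y$. The average over $I_k$ then has modulus at most $2K(2y+e)$. Every window average therefore has modulus at most $K(5y+2e)$, which gives $\max_l|V_l^*|\le10y+5e$. Splitting the two sums at their resets,
$$
|\bar\xi|\le e+2d\big(y+\max_l|V_l^*|\big)\le22dy+11de.
$$

Integrating over $y$, the expectation in the lemma is at most
$$11d\,\mathbb Ee+44d\int_\vartheta^\infty\pi(y)^d\,dy.$$
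Since $d\ge2$, we have $\int_0^\infty(1\wedge\omega/y)^d\,dy\le2\omega$. Since $\vartheta\ge T^{-1/2}$,
$$
\int_\vartheta^\infty F(y)^d\,dy\lesssim T^{d(1-\kappa/2)}+\vartheta e^{-cT\vartheta^2}.
$$
The choice of $d$ gives $T^{d(1-\kappa/2)}\le T^{-a}\le\omega$. ∎

## A.2 Compatibility from few rows

Put $\hat\Sigma=\mathbf X^\top\mathbf X/T$ and $\Phi_h=\Omega_0-\Omega_1+h\Omega$. We repeatedly use
$$
|J|\le G^*s,\qquad \Omega_0(\Delta)\le\sqrt s|\Delta_J|_2,\qquad \Omega(\Delta)\le|\Delta|_1\le\sqrt{G^*}\,\Omega(\Delta).
$$
The cone in Assumption 3.2 is $\{\Phi_{4\rho}\ge0\}$. On this cone,
$$
|\Delta|_1^2\lesssim\Omega_0(\Delta)^2\lesssim s\,\Delta^\top\Sigma\Delta. \tag{A.2}
$$

**Lemma A.2.** *Let $\ell=\sqrt{s\nu}$. In each of the cases (a)–(d), there is a deterministic vector $\bar v$ with $|\bar v|_1\lesssim N\ell$ such that every $\Delta\in\mathbf R^p$ has a test vector $v$ satisfying*
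$$
v^\top\Sigma\Delta\ge\Phi_{3\rho}(\Delta),\qquad v^\top\Sigma v\lesssim s,\qquad |v|_1\lesssim\ell,\qquad |v_i|\le\bar v_i\quad(i\in[p]).
$$
*In case (a), $v$ is a multiple of $\Delta$.*

*Proof.* (a) Take $v=0$ if $\Delta$ is zero or outside the cone. Otherwise take $v=2\Omega_0(\Delta)\Delta/(\Delta^\top\Sigma\Delta)$. The claims follow from (A.2), with $\bar v_i=Cs$.

(b) The set $\{g:g^\top\Delta\le\Omega_0(\Delta)\text{ for all }\Delta\}$ is the unit ball of a normed space of dimension at most $|J|$. It contains a $(\rho/2)$-net $\mathcal N$ with at most $(6/\rho)^{|J|}\le C^s$ points, and
$$\max_{g\in\mathcal N}g^\top\Delta\ge(1-\rho/2)\Omega_0(\Delta).$$
For $g\in\mathcal N$, consider the convex function
$$
f_g(v)=\tfrac12v^\top\Sigma v-(1+4\rho)g^\top v+(1-4\rho)\Omega_1(v).
$$
If $f_g(v)\le0$, then $\frac12v^\top\Sigma v\le\Phi_{4\rho}(v)\le2\Omega_0(v)$. So $v$ lies in the cone, and (A.2) gives $v^\top\Sigma v\lesssim s$ and $|v|_1\lesssim s$. Thus $f_g$ has a minimizer $v_g$, and it obeys these bounds. Its first-order condition gives
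$$
v_g^\top\Sigma\Delta\ge(1+4\rho)g^\top\Delta-(1-4\rho)\Omega_1(\Delta).
$$
Since $(1+4\rho)(1-\rho/2)\ge1+3\rho$, the best $g\in\mathcal N$ provides a test vector. Take $\bar v_i=\sum_g|v_{g,i}|$.

(c) For $Q\supset J$, let $V$ consist of the columns of $\Sigma_{QQ}^{-1}$ indexed by $J$, padded with zero rows outside $Q$. By the partitioned inverse formula, adding an index $j$ to $Q$ increases $\mathrm{tr}(\Sigma_{QQ}^{-1})_{JJ}$ by at least $|(\Sigma V)_{j\cdot}|_2^2/\Sigma_{jj}$. This trace never exceeds $|J|/\gamma$.

Start from $Q=J$, and add an index $j\notin Q$ with $|(\Sigma V)_{j\cdot}|_2^2>1/(64G^*|J|)$ as long as one exists. The process ends with $|Q|\lesssim s^2$. Put $v=Vg$ with $g=(2\,\mathrm{sign}\,\Delta_j)_{j\in J}$. Then
$$
v^\top\Sigma\Delta\ge2|\Delta_J|_1-\frac{|\Delta_{J^c}|_1}{4\sqrt{G^*}}\ge2\Omega_0(\Delta)-\tfrac14\Omega_1(\Delta)\ge\Phi_{3\rho}(\Delta).
$$
Also $v^\top\Sigma v\le|g|_2^2/\gamma\lesssim s$ and $|v|_1\le\sqrt{|Q|}\,|g|_2/\gamma\lesssim s^{3/2}$. The envelope $\bar v_i=2\sum_l|V_{il}|$ satisfies $|\bar v|_1\le2|J|\sqrt{|Q|}/\gamma\lesssim s^2$.

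(d) Use the same $v$ and $\bar v$ with $Q=[p]$. Now $|v|_1\le|\bar v|_1\lesssim s$. ∎

**Lemma A.3.** *Let $\mathcal R\subset[p]$ be any random set, and let $\epsilon=c_1/\nu$ for a sufficiently small constant $c_1$. Put*
$$D_{ij}=(|\hat\Sigma_{ij}-\Sigma_{ij}|-\epsilon)_+1\{i,j\in\mathcal R\},\qquad \pi_0=\max_i\Pr(i\notin\mathcal R).$$
*With probability at least $1-O(N\nu\{p\max_{i,j}\mathbb ED_{ij}+\pi_0\})$,*
$$
\Phi_{2\rho}(\Delta)\le C_1\sqrt s\,\|\mathbf X\Delta\|_T\quad\text{for all }\Delta\text{ supported on }\mathcal R, \tag{A.3}
$$
*where $C_1$ is a constant. In case (a), the term $\pi_0$ can be omitted.*

*Proof.* By Markov's inequality, with the stated probability,
$$
\sum_{i,j}\bar v_iD_{ij}\le\epsilon\ell\qquad\text{and}\qquad\sum_{i\notin\mathcal R}\bar v_i\le\epsilon\ell.
$$
Let $\Delta$ be supported on $\mathcal R$, let $v$ be its test vector, and put $w=v_{\mathcal R}$. Then $|v-w|_1\le\epsilon\ell$. In case (a), $w=v$ and the second event is not needed.

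For $j\in\mathcal R$,
$$
|(\hat\Sigma w-\Sigma v)_j|\le\epsilon|v|_1+\sum_i\bar v_iD_{ij}+C|v-w|_1\lesssim\epsilon\ell.
$$
Since $\epsilon\ell\le c_1$, a small $c_1$ gives
$$w^\top\hat\Sigma\Delta\ge\Phi_{3\rho}(\Delta)-\rho\Omega(\Delta)=\Phi_{2\rho}(\Delta).$$
Since $\epsilon\ell^2=c_1s$,
$$
w^\top\hat\Sigma w\le w^\top\Sigma v+C\epsilon\ell^2\le v^\top\Sigma v+C\epsilon\ell^2\lesssim s.
$$
The Cauchy–Schwarz inequality now yields (A.3). ∎

## A.3 Proofs of the upper bounds

Put $z=\mathbf X^\top\mathbf u/T$. Suppose that $\theta$ solves (1) over a set of columns containing $S_0$, and let $\Delta=\theta-\beta$. The first-order condition and the inequality $\Omega(\beta)-\Omega(\theta)\le\Omega_0(\Delta)-\Omega_1(\Delta)$ give
$$
\|\mathbf X\Delta\|_T^2\le z^\top\Delta+A\|\mathbf X\Delta\|_T+\lambda\{\Omega_0(\Delta)-\Omega_1(\Delta)\}. \tag{A.4}
$$
Suppose also that $|z_j|\le\rho\lambda/\sqrt{G^*}$ on these columns and that $\Delta$ satisfies (A.3). Then
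$$\|\mathbf X\Delta\|_T^2+\rho\lambda\Omega(\Delta)\le\lambda\Phi_{2\rho}(\Delta)+A\|\mathbf X\Delta\|_T\le(C_1\sqrt s\lambda+A)\|\mathbf X\Delta\|_T,$$
and hence
$$
\|\mathbf X\Delta\|_T\le C_1\sqrt s\lambda+A,\qquad \rho\lambda\Omega(\Delta)\le(C_1\sqrt s\lambda+A)^2. \tag{A.5}
$$
Below we may assume that $T/\nu^2$ exceeds a large constant, since otherwise the probability bounds are trivial.

**Proof of Theorem 3.1.** By (A.1) and a union bound, $|z|_\infty\le\rho\lambda/\sqrt{G^*}$ with probability at least $1-\delta$. Apply Lemma A.3 with $\mathcal R=[p]$. Integrating (A.1) gives
$$\mathbb ED_{ij}\lesssim\epsilon(T^{1-\mu}\epsilon^{-\mu}+e^{-cT\epsilon^2}).$$
The result follows from (A.5). ∎

**Proof of Theorem 3.2.**

*The design.* Applying (A.1) to $x_{t,i}^2-\Sigma_{ii}$ on each $H$-window gives
$$\pi_0\lesssim H\{(T/H)^{1-\mu}+e^{-cT/H}\}\lesssim T^{1-\mu}H^\mu.$$
In particular, $S_0\subset\mathcal R$ except with probability $O(sT^{1-\mu}H^\mu)$.

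If $i,j\in\mathcal R$, the Cauchy–Schwarz inequality gives $\mathrm{osc}_H(x_{t,i}x_{t,j})\le2M$. This is at most $H\epsilon/(22d)$ because $H\ge C\nu$. Lemma A.1 with $\vartheta=\epsilon/(22d)$ yields
$$\mathbb ED_{ij}\lesssim(H/T)^b+\epsilon e^{-cT\epsilon^2}.$$
Thus $S_0\subset\mathcal R$ and (A.3) hold outside an event whose probability is the $O(\cdot)$ term in (4).

*The scores.* Applying (A.1) on each $K$-window, and using $T\lambda^2\ge1$,
$$
\Pr\big(\mathrm{osc}_K(u_tx_{t,j})>\eta K\lambda/2\big)\lesssim K\{(T/K)^{1-\kappa}(K\lambda)^{-\kappa}+e^{-cKT\lambda^2}\}\lesssim T^{1-\kappa}\lambda^{-\kappa}+e^{-cT\lambda^2}.
$$
By the last two terms of (3), with probability at least $1-\delta/2$,
$$
\max_{j\in S_0}\mathrm{osc}_K(u_tx_{t,j})\le\eta K\lambda/2. \tag{A.6}
$$
Next define
$$
e_n=\sum_{j\in[p]}\Big(|z_j|-\frac{\rho\lambda_n}{2\sqrt{G^*}}\Big)_+1\{\mathrm{osc}_K(u_tx_{t,j})\le2\eta K\lambda_n\}.
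$$
Lemma A.1 with $\vartheta=2\eta\lambda_n$ gives
$$
\mathbb E\sum_{n\ge0}\frac{e_n}{\lambda_n}\lesssim p\left\{\frac{(K/T)^a}\lambda+e^{-cT\lambda^2}\right\}. \tag{A.7}
$$
By (3) and Markov's inequality, $e_n\le\rho\lambda_n/(2\sqrt{G^*})$ for all $n$, with probability at least $1-\delta/2$. We work on the intersection of these events.

*One step.* Suppose that
$$
\max_{j\in\mathcal R}\mathrm{osc}_K\big(x_{t,j}(m_t-x_t^\top\tilde\beta_{n+1})\big)\le\eta K\lambda_n/2. \tag{A.8}
$$
Since $\mathrm{osc}_K$ is a seminorm, (A.6) implies $S_0\subset\mathcal R_n$. Also, each $j\in\mathcal R_n$ has $\mathrm{osc}_K(u_tx_{t,j})\le2\eta K\lambda_n$, and hence $|z_j|\le\rho\lambda_n/\sqrt{G^*}$. Therefore $\Delta_n=\tilde\beta_n-\beta$ satisfies (A.5) with penalty $\lambda_n$.

*Induction.* Put $\eta_1=\eta/(30\sqrt M)$, and call $n$ *regular* if $A\le\eta_1\sqrt K\lambda_n$. Since $K\ge Cs$, every regular $n$ satisfies
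$$C_1\sqrt s\lambda_n+A\le2\eta_1\sqrt K\lambda_n.$$
We claim that at every regular $n$, (A.5) holds for $(\Delta_n,\lambda_n)$ and the procedure does not stop.

For $n\ge n_0$, zero is the unique minimizer over any set of columns. So the recursion also holds at these indices, and the induction can start at an arbitrarily large $n$, where the claim is trivial.

Let $n$ be regular, and assume the claim for $n+1$. Then $\|\mathbf m-\mathbf X\tilde\beta_{n+1}\|_T\le5\eta_1\sqrt K\lambda_n$. Each $K$-window is a union of $H$-windows and has length at least $T/(2K)$. By Cauchy–Schwarz, the left side of (A.8) is therefore at most
$$
2\sqrt{2MK}\,\|\mathbf m-\mathbf X\tilde\beta_{n+1}\|_T\le\eta K\lambda_n/2.
$$
Thus (A.5) holds at $n$. It follows that
$$\|\mathbf X(\Delta_n-\Delta_{n+1})\|_T\le6\eta_1\sqrt K\lambda_n,\qquad \Omega(\Delta_n-\Delta_{n+1})\le12\eta_1^2K\lambda_n/\rho,$$
so Step 3 is not triggered. This proves the claim.

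If $0$ is regular, (2) follows. Otherwise let $n^*\ge1$ be the least regular index, so that $K\lambda_{n^*}^2\lesssim A^2$. By Step 3, the accepted moves after $n^*$ total at most $\sqrt K\lambda_{n^*}$ in prediction norm and $K\lambda_{n^*}$ in $\Omega$. Hence
$$
\|\mathbf X(\tilde\beta-\beta)\|_T^2\lesssim K\lambda_{n^*}^2\lesssim A^2,\qquad
\Omega(\tilde\beta-\beta)\lesssim K\lambda_{n^*}\lesssim A^2/\lambda.
$$
This proves (2) in both cases. ∎

**Proof of Theorem 3.3.** The events $S_0\subset\mathcal R$ and (A.6) are handled as above. By (A.7), $e_n\le\sqrt s\lambda_n$ for all $n$ with probability at least $1-\delta/2$.

Let $\epsilon=c_2/s$ for a small constant $c_2$. Apply Lemma A.1 inside each of the $2d$ windows, using its $H/K$ subwindows and $\vartheta=\epsilon/(44d)$. By Markov's inequality, all $K$-window averages of $x_{t,i}x_{t,j}$ with $i,j\in\mathcal R$ are within $\epsilon$ of $\Sigma_{ij}$, except with probability $O(p^2\{s(H/T)^b+e^{-cT/s^2}\})$. On this event, every $\Delta$ supported on $\mathcal R$ satisfies
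$$
\gamma|\Delta|_2^2\le\|\mathbf X\Delta\|_T^2+\epsilon G^*\Omega(\Delta)^2. \tag{A.9}
$$

We show by downward induction that $\Omega(\Delta_n)\le18s\lambda_n/\gamma$. This is trivial for large $n$. If it holds at $n+1$, the left side of (A.8) is at most $2\epsilon|\Delta_{n+1}|_1$, so (A.8) holds for small $c_2$. Consequently $S_0\subset\mathcal R_n$ and
$$
z^\top\Delta_n\le\lambda_n\Omega(\Delta_n)/4+\sqrt s\lambda_n|\Delta_n|_2.
$$
Substitute this in (A.4), and use $\Omega_0-\Omega_1=2\Omega_0-\Omega$. For small $c_2$, (A.9) gives
$$
\|\mathbf X\Delta_n\|_T^2+\tfrac34\lambda_n\Omega(\Delta_n)\le3\sqrt s\lambda_n|\Delta_n|_2\le3\lambda_n\sqrt{s/\gamma}\,\|\mathbf X\Delta_n\|_T+\tfrac14\lambda_n\Omega(\Delta_n).
$$
Hence $\|\mathbf X\Delta_n\|_T^2\le9s\lambda_n^2/\gamma$ and $\Omega(\Delta_n)\le18s\lambda_n/\gamma$. Taking $n=0$ and applying (A.9) finishes the proof. ∎

## A.4 Proofs of the lower bounds

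A *refresh chain with rate $\phi$* is a stationary process that, at each date, is independently redrawn from its marginal law with probability $\phi$ and otherwise keeps its value.

**Lemma A.4.** *Let $(Z_t)$ be a real refresh chain with rate $\phi$, and let $(\varepsilon_t)$ be i.i.d. and independent of it. For every $a>0$, the process $f(Z_t,\varepsilon_t)$ has*
$$\tau_k\le C_a(\phi k)^{-a}\,\mathbb E|f(Z_0,\varepsilon_0)-f(0,\varepsilon_0)|.$$

*Proof.* Restart the chain at date $t$ from an independent draw, keeping all later refresh dates, redraws, and $\varepsilon$'s. The resulting future has the correct law and is independent of the past. At date $t+i$, it differs from the original only if no refresh has occurred. Hence
$$\tau_k\le2(1-\phi)^k\,\mathbb E|f(Z_0,\varepsilon_0)-f(0,\varepsilon_0)|,$$
and $2(1-\phi)^k\le C_a(\phi k)^{-a}$. ∎

**Proof of Theorem 3.4.** We use the usual two-point argument. Draw $\beta$ from a finite prior. Suppose there are a random vector $\beta'$ and an event $\mathcal E$ such that, given $\mathcal E$, we have $|\beta-\beta'|_2\ge2R$ and
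$$(\beta,\beta',\mathbf X,\mathbf y)\overset{d}{=}(\beta',\beta,\mathbf X,\mathbf y).$$
By the triangle inequality, every estimator then has error at least $R$ with probability at least $\Pr(\mathcal E)/2$, for some value of $\beta$.

*Part (i).* Let $h=c(1\wedge p/(\delta T^a))$. Let $\beta=hw$, where $w$ is uniform over the $2p$ signed coordinate vectors. Given $w$, let $Z_t$ be a refresh chain with rate $1/(2T)$. Its marginal law puts mass $1-\delta$ at zero and spreads mass $\delta$ uniformly over the signed coordinate vectors other than $\pm w$. With i.i.d. $(x_t,\varepsilon_t)\sim N(0,I_{p+1})$ independent of the chain, set
$$
u_t=hZ_t^\top x_t+\sqrt{1-h^2|Z_t|_2^2}\;\varepsilon_t.
$$
Given the chain, the pairs $(u_t,x_{t,j})$ are independent over time and normal, with unit variances and correlation $hZ_{t,j}$. In particular, $\mathbb E[u_tx_t]=0$. Each $(Z_{t,j})_t$ is itself a refresh chain, so Lemma A.4 gives $\tau_k\lesssim(T/k)^ah\delta/p$ for the score. For small $c$, the process belongs to $\mathcal P(1)$.

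Let $\mathcal E$ be the event that $Z_1\ne0$ and no refresh occurs at dates $2,\dots,T$. Then $\Pr(\mathcal E)\ge\delta/2$. On $\mathcal E$,
$$y_t=h(w+Z_1)^\top x_t+\sqrt{1-h^2}\,\varepsilon_t,$$
which is symmetric in $w$ and $Z_1$. Take $\beta'=hZ_1$, so that $|\beta-\beta'|_2=\sqrt2h$.

In the remaining two parts, $S$ is a uniform $s$-subset of $[p]$, and $\beta=2R\mathbf 1_S$. Covariates take the values $\pm1$. The errors are independent fair signs, independent of everything else, so every score process is i.i.d. It suffices to produce, on $\mathcal E$, a set $S'$ disjoint from $S$ such that $\mathbf X\mathbf 1_S=\mathbf X\mathbf 1_{S'}$ and the law of $(S,S',\mathbf X)$ is symmetric in the two sets.

*Part (ii).* Put $p'=p-s$, $\phi=s/(2T)$, and $\pi=c(p^{-1}\wedge\phi^b)$ with $c\le1/2$. Start a new *slot* at each date independently with probability $\phi$. Label the slots cyclically by $\mathbf Z_s$, with an independent uniform label at date zero. An *epoch* is a run of slots labeled $0,\dots,s-1$.

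Independently for each epoch, draw $k\in\{0,\dots,s\}$ with
$$
\Pr(k=i)=\frac{p'}{\lfloor s/i\rfloor}\binom si\pi^i(1-\pi)^{s-i},\qquad i\ge1.
$$
These probabilities sum to at most $2p'\pi\le1$, because $\lfloor s/i\rfloor\ge s/(2i)$. If $k\ge1$, draw uniformly:

- an ordering $(l_g)_{g\in\mathbf Z_s}$ of $S$;
- distinct indices $(j_g)_{g\in\mathbf Z_s}$ outside $S$, forming a set $S'$;
- disjoint sets $B_0,\dots,B_{\lfloor s/k\rfloor-1}$, each consisting of $k$ slots of the epoch.

During the slots in $B_i$, match $l_g$ with $j_{g+i}$ for every $g$. At each date, draw the coordinates of $x_t$ as new independent fair signs, except that matched coordinates are equal. The resulting process is stationary.

Fix $l\in S$ and $j\notin S$. Given $k\ge1$, this pair is matched at some point in the epoch with probability $\lfloor s/k\rfloor/p'$, and then on a uniform set of $k$ slots. By the choice of the law of $k$, its slot indicators are i.i.d. Bernoulli$(\pi)$. Its match indicator over time is thus a refresh chain with rate $\phi$.

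Lemma A.4 gives $\tau_n\lesssim\pi(\phi n)^{-b}\le cn^{-b}$ for $(x_{t,l}x_{t,j})$. All other products are i.i.d. The absolute row sums of $\Sigma-I$ are at most $p'\pi\le1/2$. So, for small $c$, the process belongs to $\mathcal P(s)$ and satisfies case (d).

Let $\mathcal E$ be the event that the sample lies within one epoch and that $k=1$ in this epoch. Epochs start at rate $\phi/s=1/(2T)$, so
$$\Pr(\mathcal E)\ge\tfrac12p'\pi(1-\pi)^{s-1}\gtrsim1\wedge p(s/T)^b.$$
On $\mathcal E$, every slot matches $S$ perfectly with $S'$, so $\mathbf X\mathbf 1_S=\mathbf X\mathbf 1_{S'}$. Exchanging $(l_g)$ with $(j_g)$ and $B_i$ with $B_{-i}$ preserves both the law and the matchings. This is the required symmetry.

*Part (iii).* Let $n=2T$, and let $U$ be the uniform law on $\{\pm1\}^n$. For a measure on $n\times p$ sign matrices, call the image measure of the entrywise product $X_iX_j$ of two distinct columns its *pair law*. Call a pair in $S\times S^c$ a *cross pair*. We construct a distribution whose pair laws all equal $U$, but which contains the required set $S'$ with constant probability.

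*Planting.* Choose a uniform $s$-subset $S'$ of $S^c$. Fill the columns outside $S'$ with independent fair signs. Let each row of $X_{S'}$ be an independent uniform permutation of the same row of $X_S$. This construction is symmetric in $S$ and $S'$, and $X\mathbf 1_S=X\mathbf 1_{S'}$.

Given $S'$, pairs in $S\times S'$ have $U$-density $L(\xi)=\prod_t(1+\xi_t/s)$. All other pair laws equal $U$. Put $\Lambda=p^{1/20}$. We have $L\le\exp(\sum_t\xi_t/s)$, and $\sum_t\xi_t$ has mean $n/s$ under the density $L$. If $n\le s^2\log p/12800$, Hoeffding's inequality therefore gives
$$
\int L\,1\{L>\Lambda\}\,dU\le\exp\Big(-\frac{s^2\log^2p}{3200n}\Big)\le p^{-4}.
$$
Let $P_1$ be the planted law restricted, without normalization, to the symmetric event that $L(X_lX_j)\le\Lambda$ for all $(l,j)\in S\times S'$. Its mass is at least $1-p^{-3}$.

Put $f=L1\{L\le\Lambda\}$, $\bar f=\int f\,dU\le1$, and $\chi=s/(p-s)$. After averaging over $S'$, the pair densities of $P_1$ are at most $1+\chi(f-\bar f)$ for cross pairs and at most $1$ otherwise.

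*Compensation.* Under the uniform law on matrices, define
$$
W=\chi\sum_{j\notin S}\sum_{l\in S}\big(f(X_lX_j)-\bar f\big).
$$
Let $P_2$ have density $(1-W)_+=1-W+(W-1)_+$ with respect to that law. Its mass is at least one.

The products of any two different pairs of columns are independent under the uniform law. Hence $\mathbb E[W|X_iX_j]$ equals $\chi(f(X_iX_j)-\bar f)$ for a cross pair and zero otherwise.

Given $X_S$, the terms of $W$ indexed by $j$ are independent, centered, and bounded by $\chi s\Lambda\le2p^{-11/20}$. Condition also on any two further columns, whose terms total at most $1/2$ for large $p$. Hoeffding's inequality bounds the conditional expectation of $(W-1)_+$ by
$$\int_{1/2}^\infty\exp(-y^2p^{1/10}/8)\,dy\le p^{-3}$$
for large $p$. It follows that $P_3=(P_1+P_2)/2$ has mass at least $1-p^{-3}$, and that all its pair densities are at most $1+p^{-3}$.

*Completion.* For each $i<j$, let $\sigma_{ij}$ be $(1+p^{-3})U$ minus the corresponding pair law of $P_3$. This is a nonnegative measure of mass at most $2p^{-3}$. Add to $P_3$ the measure under which the columns other than $j$ are independent and uniform, and $X_j=X_i\xi$ with an independent $\xi$ of measure $\sigma_{ij}$. Its $(i,j)$ pair law is $\sigma_{ij}$, and its other pair laws are multiples of $U$.

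After all these additions, every pair law is a multiple of $U$, and the total mass is at most two. Normalizing gives a mixture whose pair laws all equal $U$, and whose planted component has weight at least $1/5$.

Finally, concatenate independent draws from this mixture, with a uniform shift of the time origin modulo $n$. The process is stationary, $\Sigma=I$, and every product of two distinct covariates is an i.i.d. sequence of fair signs. So it belongs to $\mathcal P(s)$. Let $\mathcal E$ be the event that the sample lies within one draw and that this draw comes from the planted component. Then $\Pr(\mathcal E)\ge1/10$, and the two-point argument gives the claim. ∎

**Proof of Corollary 3.1.** For i.i.d. standard normal covariates and errors and $p\ge2s$, every estimator has squared error at least $cs\log(p/s)/T$ with probability at least $c$, for some $s$-sparse $\beta$. This is the classical Fano bound; see Raskutti, Wainwright, and Yu (2011) and Verzelen (2012). Together with Theorem 3.4(i), it gives the lower bounds in both displayed rates.

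For the upper bound in (i), apply Theorem 3.2 in case (b), with $\delta/2$ in place of $\delta$ and constant $K=H$. The second term in (3) is $o(T^{-1/2})$, and the remainder in (4) is $O(pT^{-b})+o(1)$. Letting $\delta\to0$ slowly gives uniform consistency when $p=o(T^{a\wedge b})$. Otherwise, Theorem 3.4(i) or (ii) rules it out along a subsequence.

For the upper bound in (ii), apply Theorem 3.3 with $H\sim s$. Since $\kappa\ge3$ and $s\le\sqrt T$, the term $(s/T^{\kappa-1})^{1/\kappa}$ is at most $T^{-1/2}$. For small $c$, the remainders
$$p^2s^{b+1}T^{-b},\qquad p^2e^{-c'T/s^2},\qquad s^{1+\mu}T^{1-\mu}$$
all tend to zero, where $c'$ is the constant in (4). The last claim follows from Theorem 3.4(iii), applied with sparsity $\lceil(T/(c\log p))^{1/2}\rceil\le s\wedge\sqrt T$ for the constant $c$ of that theorem. ∎
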